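# THE SPEED OF THE FASTEST METROPOLIS ALGORITHM FOR LOG-CONCAVE TARGETS

Claude

*Autonomous unpublished manuscript*

We determine how fast the Metropolis algorithm can converge when its candidate may be any kernel that is symmetric with respect to a fixed reference measure. For log-concave targets we find the smallest relaxation time, and the smallest autocorrelation time of each observable, up to a universal additive error in their square roots. One explicit family of candidates gives all the upper bounds, and these hold for arbitrary targets. If a log-concave target $\pi$ has asymptotically normal log-density of variance $V\to\infty$, the optimal relaxation time is asymptotic to $2.071\ldots\times V$, and every asymptotically optimal algorithm has limiting acceptance rate $0.196\ldots$. For an overdispersed start, and assuming that the log-densities concentrate, we also bound the number of steps needed for convergence in total variation from below by an explicit function of two entropies. This bound needs no convexity, and for log-concave targets it is attained, with cutoff. The optimal candidates use the level sets of $\pi$, so they are benchmarks rather than general-purpose methods.

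**1. Metropolis algorithms and the energy of the target.** The Metropolis algorithm [12] samples from a density $\pi$ by drawing moves from a symmetric candidate kernel and accepting some of them. Peskun [14] showed that its acceptance rule is the best reversible one. In this paper we ask which candidate is best, and how fast the algorithm then converges.

Mengersen and Tweedie [11] give conditions for geometric convergence with independent and with symmetric candidates, and leave open how many iterations are really required. They define the symmetric case by $q(x,y)=q(y,x)$, but their theorems for it concern random walks. So do the optimal scaling theorem of [17] and the sharp orders of convergence in [1] and [10]. We optimize over the whole symmetric class, in the spirit of the fastest mixing problem for finite graphs [3].

Let $\mathsf X$ be a standard Borel space with a $\sigma$-finite measure $\mu$. Let $\pi(x)>0$ be a probability density with respect to $\mu$, not concentrated at a point; we also write $\pi$ for the distribution. States of zero density can be deleted, since moves to them are rejected. A candidate kernel $Q$ is *symmetric* if the measure
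$$J(dx,dy)=\mu(dx)Q(x,dy)$$
is symmetric. The Metropolis kernel $P$ accepts a proposed move with probability $\min\{1,\pi(y)/\pi(x)\}$. Lebesgue measure gives the classical algorithm. Other choices of $\mu$ give the independence sampler, where $Q(x,\cdot)=\mu$, and the Hastings algorithms whose candidate is reversible for a prior $\mu$.

The Dirichlet form of $P$ is
$$\mathcal E_Q(\xi)=\tfrac12\int[\xi(x)-\xi(y)]^2\min\{\pi(x),\pi(y)\}\,J(dx,dy).\tag{1}$$
Throughout, $f$ denotes an observable with mean 0 and variance 1 under $\pi$. Its *autocorrelation time* is
$$T(Q,f)=\sup_{\xi\in L^2(\pi)}\operatorname{Cov}_\pi(f,\xi)^2/\mathcal E_Q(\xi),\tag{2}$$
so that its ergodic averages have asymptotic variance $2T(Q,f)-1$. The *relaxation time* $T(Q)=\sup_fT(Q,f)$ is the reciprocal of the spectral gap. We write $T^*(f)$ and $T^*$ for the infima of these quantities over all symmetric $Q$.

The answers involve the *energy* $H=-\log\pi$, its variance $V$ under $\pi$, and the functions
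$$M(u)=\mu\{H<u\},\qquad g(u)=e^{-u}M(u).\tag{3}$$
Let $X\sim\pi$, write $H$ also for $H(X)$, and let $Z$ be an independent unit exponential variable. Then $g$ is the density of $U=H+Z$. With $0/0=0$, put
$$c_f(u)=\mathsf E[f(X);H\ge u],\qquad \Lambda(f)=\int\frac{c_f(u)^2}{g(u)}\,du,\qquad \Lambda=\sup_f\Lambda(f).\tag{4}$$
We also need the constant
$$\kappa=\max_{h>0}\frac{h^2}{1+e^h}=0.4828\ldots,\tag{5}$$
where the maximum is attained only at the root $h_*=2.2177\ldots$ of $h=2+2e^{-h}$.

Call the target *concave* if $\log M$ is concave on the half-line where $M>0$, that is, if $g$ is log-concave. By Prékopa's theorem [16], this holds for every log-concave Lebesgue density on $\mathbb R^k$. It also holds for a log-concave likelihood when $\mu$ is a log-concave prior.

Our main results are as follows.

(a) For concave targets, $\sqrt{T^*(f)}$ is within 9 of $\sqrt{\Lambda(f)/\kappa}$, and $\sqrt{T^*}$ is within 9 of $\sqrt{\Lambda/\kappa}$. The upper bounds hold for every target (Theorems 2.1 and 3.1).

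(b) For concave targets with asymptotically normal energy and $V\to\infty$, we have $T^*\sim V/\kappa$. Optimality then forces the limiting acceptance rate $2/(1+e^{h_*})$ (Theorem 3.2).

(c) Under a concentration condition on the target and an overdispersed initial law, an explicit number of steps is necessary for convergence in total variation. For concave targets it is also sufficient, to first order (Theorems 4.1 and 5.1).

The closest earlier result is due to Caracciolo, Pelissetto and Sokal [5]. Using the energy as a test function, they show that $T(Q)\ge e^2V/(4f_+)$, where $f_+\le1$ is the frequency of proposals that raise the energy. They give no converse. Power, Rudolf, Sprungk and Wang [15] compare Metropolis chains with the ideal slice sampler, whose spectral gap depends only on $M$ [13]. Our $U$ is the slice variable on a logarithmic scale.

We first record some one-dimensional facts. Write $\|\cdot\|$ for the $L^2$ norm of a random variable. If $\psi$ is bounded and Lipschitz, integrating the derivatives of $e^{-z}\psi(a+z)$ and $e^{-z}\psi(a+z)^2$ gives the identities (cf. [8])
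$$\mathsf E[(\psi-\psi')(a+Z)]=\psi(a),\qquad \operatorname{Var}[(\psi-\psi')(a+Z)]=\mathsf E[\psi'(a+Z)^2].\tag{6}$$
The first needs only local absolute continuity and integrability of $\psi(a+Z)$ and $\psi'(a+Z)$. It shows that $\psi(H)=\mathsf E[(\psi-\psi')(U)\mid X]$, and hence
$$\|\psi(H)\|\le\|\psi(U)\|+\|\psi'(U)\|.\tag{7}$$

If $\psi'$ is bounded with compact support, Fubini's theorem gives
$$\operatorname{Cov}(f,\psi(H))=\int\psi'(u)c_f(u)\,du.\tag{8}$$
By the Cauchy–Schwarz inequality and truncation, $\Lambda(f)$ and $\Lambda$ are therefore the smallest constants such that, for all bounded Lipschitz $\psi$,
$$\operatorname{Cov}(f,\psi(H))^2\le\Lambda(f)\|\psi'(U)\|^2,\qquad \operatorname{Var}\psi(H)\le\Lambda\|\psi'(U)\|^2.\tag{9}$$
In particular $V\le\Lambda$. When $\Lambda<\infty$, (8) and (9) extend by approximation to every locally absolutely continuous $\psi$ on $\{g>0\}$ with $\|\psi'(U)\|<\infty$. If $H$ has an atom at the endpoint of this half-line, then $g$ is bounded below nearby, and such a $\psi$ extends continuously to the endpoint.

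We shall also use Hardy's inequality. Let $Y$ have density $g_Y$, and let $\psi$ be bounded and Lipschitz with $\psi(m)=0$. Put $D(u)=\mathsf P(Y>u)$ for $u>m$ and $D(u)=\mathsf P(Y\le u)$ for $u<m$. Since $\|\psi(Y)\|^2\le2\int|\psi\psi'|D$,
$$D\le Cg_Y\text{ on }\{\psi'\ne0\}\quad\Longrightarrow\quad\|\psi(Y)\|\le2C\|\psi'(Y)\|.\tag{10}$$

LEMMA 1.1. *For every target, every symmetric $Q$ and every $f$, we have $T(Q,f)\ge\Lambda(f)$.*

PROOF. Writing $a=H(x)$ and $b=H(y)$, we have from (1)
$$\mathcal E_Q(\psi(H))=\int_{a<b}[\psi(b)-\psi(a)]^2e^{-b}\,J(dx,dy).\tag{11}$$
By the Cauchy–Schwarz inequality the integrand is at most $\int_a^\infty\psi'(u)^2e^{-u}du$. The integral of this bound against $\mu(dx)$ is $\|\psi'(U)\|^2$. Now use (2) and (9). $\square$

**2. A fast candidate for every target.** Give the state $x$ a *rank* $s$, chosen uniformly between $\mu\{H<H(x)\}$ and $\mu\{H\le H(x)\}$. This is the coordinate used in nested sampling [20].

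Apply the probability integral transform on the sets $\{H\le u\}$, which have finite measure. It shows that if $x$ is distributed as $\mu$, then $s$ is distributed as Lebesgue measure on $(0,\mu(\mathsf X))$. The joint measure thus disintegrates as $ds\,K(s,dx)$. For each $u$ the sets $\{H(x)<u\}$ and $\{s<M(u)\}$ agree almost everywhere, so $\pi(x)=p(s)$ almost everywhere for a nonincreasing function $p$.

For $t>0$ define a candidate $Q_t$ as follows. Draw the rank $s$ of the current state. Put $s'=se^{-t}$ with probability $1/(1+e^t)$, and $s'=se^t$ otherwise. Propose a draw from $K(s',\cdot)$, staying put if $s'\ge\mu(\mathsf X)$. A change of variable shows that $Q_t$ is symmetric. For $0<\varepsilon<1$ set
$$Q^\circ=\tfrac38\int_0^\infty e^{-3t/2}(1+e^t)\,Q_t\,dt,\qquad Q^\varepsilon=(1-\varepsilon)Q_{h_*}+\varepsilon Q^\circ.\tag{12}$$
For small $\varepsilon$ this usually multiplies or divides the rank by $e^{h_*}=9.186\ldots$. It depends on $\pi$ only through the order in which $\pi$ places the states, so it is the same for all tempered versions of $\pi$.

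THEOREM 2.1. *For every target and every $f$,*
$$T(Q^\varepsilon,f)\le\frac{(\sqrt{\Lambda(f)}+2)^2}{(1-\varepsilon)\kappa}+\frac{34}{\varepsilon}.\tag{13}$$
*Consequently $\Lambda\le T^*\le(\sqrt{\Lambda/\kappa}+9)^2$, and the same bounds hold for $T^*(f)$ with $\Lambda(f)$ in place of $\Lambda$.*

PROOF. Assume $\Lambda(f)<\infty$. It suffices to consider bounded $\xi$ in (2). Let $L$ be the logarithm of the rank of $X$, with $Z$ independent of $(X,L)$. Put $\bar\xi(\ell)=\int\xi(x)K(e^\ell,dx)$, so that $\bar\xi(L)=\mathsf E[\xi(X)\mid L]$. By symmetry we may compute (1) from the moves that lower the rank, and these are always accepted. Jensen's inequality then gives
$$(1+e^t)\,\mathcal E_{Q_t}(\xi)\ge\|\xi(X)-\bar\xi(L-t)\|^2\ge\|\bar\xi(L)-\bar\xi(L-t)\|^2.$$

We now average over exactly one jump. The function
$$F(\ell)=\frac1{h_*}\int_0^{h_*}\bar\xi(\ell-t)\,dt$$
is bounded and Lipschitz, with $h_*F'(\ell)=\bar\xi(\ell)-\bar\xi(\ell-h_*)$ almost everywhere. With $N=\|F'(L)\|$ we obtain
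$$\kappa N^2\le\mathcal E_{Q_{h_*}}(\xi),\qquad \|\xi(X)-F(L)\|^2\le\frac{8e^{3h_*/2}}{3h_*}\,\mathcal E_{Q^\circ}(\xi)\le34\,\mathcal E_{Q^\circ}(\xi).\tag{14}$$

Next we replace $F(L)$ by a function of the energy. Given $U=u$, the rank is uniform on $(0,M(u))$, so $\log M(U)-L$ is a unit exponential variable. Put $\chi(u)=F(\log M(u))$, with $\chi=0$ where $M=0$. The reflected form of (6) gives
$$\|\chi(U)-(F+F')(L)\|=N.$$
Let $\psi(a)=\mathsf E\chi(a+Z)$. Then $\psi$ is bounded and Lipschitz, $\psi-\psi'=\chi$, and $\psi(H)=\mathsf E[\chi(U)\mid X,L]$. By orthogonality and (6),
$$N^2=\|\psi'(U)\|^2+\|\psi(H)-(F+F')(L)\|^2.$$
Hence $\|\psi'(U)\|\le N$ and $\|\psi(H)-F(L)\|\le2N$. From (9) and (14),
$$|\operatorname{Cov}(f,\xi)|\le(\sqrt{\Lambda(f)}+2)\sqrt{\mathcal E_{Q_{h_*}}(\xi)/\kappa}+\sqrt{34\,\mathcal E_{Q^\circ}(\xi)}.$$
Since (1) is linear in $Q$, the Cauchy–Schwarz inequality gives (13).

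For the last assertion, use Lemma 1.1 and minimize over $\varepsilon$, noting that $2/\sqrt\kappa+\sqrt{34}<9$. $\square$

Negative spectrum causes no loss here. On ranks, $Q^\circ$ has the density $\frac38(ss')^{-1/2}e^{-|\log(s/s')|}$. This kernel is positive semidefinite, and so is its product with $\min\{p(s),p(s')\}$. The Metropolis kernel for $Q^\varepsilon$ therefore has spectrum in $[-1+\varepsilon,1]$. If $T_\varepsilon$ denotes the right side of (13) with $\Lambda$ in place of $\Lambda(f)$, its $L^2$ rate of convergence is at most $1-1/T_\varepsilon$. As the density is strictly positive, the chain is also irreducible and aperiodic, after modification on a null set.

For irreducible aperiodic reversible chains, geometric ergodicity is equivalent to having $L^2$ rate less than 1 [18, 19]. We thus obtain, as a by-product, the analogue for general symmetric candidates of the tail condition in [11].

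COROLLARY 2.2. *Some symmetric candidate gives a geometrically ergodic chain if and only if there is $C<\infty$ with*
$$\pi\{H<u\}\,\pi\{H\ge u\}\le Cg(u)\quad\text{for all }u.\tag{15}$$
*In that case every $Q^\varepsilon$ does so.*

PROOF. By (11), $\mathcal E_Q(\mathbb 1_{\{H<u\}})\le g(u)$, so (15) holds with $C=T(Q)$. Conversely, $\mathsf P(U>u)=\pi\{H\ge u\}+g(u)$. Hence (15) bounds the smaller tail of $U$ by $(2C+1)g(u)$. Applying (10) at a median, and then (7), gives $\sqrt\Lambda\le4C+3$. $\square$

EXAMPLE 1 (Spherical targets). Let $\pi$ be a continuous Lebesgue density on $\mathbb R^k$ that is a strictly decreasing function of $|x|$. Then $Q_t$ multiplies $|x|$ by $e^{\pm t/k}$ and draws a new uniform direction, whatever $\pi$ may be. Condition (15) says that $\pi\{y:|y|\ge|x|\}=O(|x|^k\pi(x))$ at infinity. It holds for all $t$-distributions, for which no random walk candidate is geometrically ergodic [9, 11]. It fails when $\pi(x)\sim c|x|^{-k}(\log|x|)^{-2}$.

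**3. Optimal rates of convergence: concave targets.** For large $\Lambda$, the bounds of Theorem 2.1 differ by the factor $1/\kappa$. We now show that for concave targets the upper bound is the correct one.

THEOREM 3.1. *If the target is concave, then $\Lambda<\infty$, and for every symmetric $Q$ and every $f$,*
$$\sqrt{T(Q,f)}\ge\sqrt{\Lambda(f)/\kappa}-8.\tag{16}$$
*Hence*
$$\bigl|\sqrt{T^*(f)}-\sqrt{\Lambda(f)/\kappa}\bigr|\le9,\qquad\bigl|\sqrt{T^*}-\sqrt{\Lambda/\kappa}\bigr|\le9.\tag{17}$$

PROOF. Every log-concave law on $\mathbb R$ satisfies a Poincaré inequality [2]. Applying this to $U$ and using (7) gives $\Lambda<\infty$. The rest of the proof has three steps.

*Step 1.* We show that, if $\psi'$ is locally absolutely continuous and the right side is finite,
$$\mathcal E_Q(\psi(H))^{1/2}\le\sqrt\kappa\,\|\psi'(H)\|+\sqrt{2+\kappa}\,\|\psi''(U)\|.\tag{18}$$
In (11) put $\Delta=b-a$ and $\vartheta=1/(1+e^\Delta)$, and split the weight as $e^{-b}=\vartheta e^{-a}+\vartheta e^{-b}$. With the first part write $\psi(b)-\psi(a)=\Delta\psi'(a)+R_1$. With the second write it as $\Delta\psi'(b)+R_2$. By (5) and the symmetry of $J$,
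$$\int_{a<b}\vartheta\Delta^2\bigl[e^{-a}\psi'(a)^2+e^{-b}\psi'(b)^2\bigr]dJ\le\kappa\|\psi'(H)\|^2.$$
The remainders are $R_1=\int_a^b(b-u)\psi''(u)\,du$ and $R_2=-\int_a^b(u-a)\psi''(u)\,du$. With $I(a)=\int_a^\infty\psi''(u)^2e^{-u}du$, the Cauchy–Schwarz inequality gives
$$\vartheta e^{-a}R_1^2\le e^{-b}R_1^2\le2I(a),\qquad \vartheta e^{-b}R_2^2\le\vartheta\Delta^2I(a)\le\kappa I(a).$$
Since $\int I(H(x))\mu(dx)=\|\psi''(U)\|^2$, Minkowski's inequality yields (18).

*Step 2.* Put $\tilde f(u)=\mathsf E[f(X)\mid U=u]$, so that $\|\tilde f(U)\|\le1$, and define
$$\chi(u)=\frac1{g(u)}\int_u^\infty\tilde fg=\frac{c_f(u)}{g(u)}+\tilde f(u).\tag{19}$$
The second equality comes from splitting $\mathsf E[f(X);U>u]$ according to whether $H\ge u$.

We claim that $\|\chi'(U)\|\le1$; this is a one-dimensional Bochner inequality. The function $\omega=-g'/g$ is nondecreasing, and $\tilde f=\omega\chi-\chi'$. Hence $\tilde f^2g=\chi'^2g-\omega(\chi^2g)'$. Integrating by parts between continuity points $s<t$ of $\omega$, and dropping the nonnegative term $\int\chi^2g\,d\omega$, we get
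$$\int_s^t\chi'^2g\le1+(\omega\chi^2g)(t)-(\omega\chi^2g)(s).$$
If $\omega(t)>0$, log-concavity gives $\int_t^\infty g\le g(t)/\omega(t)$. By the Cauchy–Schwarz inequality, $(\omega\chi^2g)(t)\le\int_t^\infty\tilde f^2g$, and this is trivially true if $\omega(t)\le0$. Since $\int\tilde fg=0$, the same argument gives $-(\omega\chi^2g)(s)\le\int_{-\infty}^s\tilde f^2g$. Both bounds vanish as $s$ and $t$ approach the ends of $\{g>0\}$, which proves the claim.

*Step 3.* Take $\psi'=\chi$ and $N=\|\chi(U)\|$. By (19), $N$ is finite and at least $\sqrt{\Lambda(f)}-1$. By (8),
$$\operatorname{Cov}(f,\psi(H))=\int\chi(\chi-\tilde f)g\ge N^2-N.$$
From (7) and Step 2 we have $\|\chi(H)\|\le N+1$. So (18) gives $\mathcal E_Q(\psi(H))^{1/2}\le\sqrt\kappa\,(N+3.3)$. Therefore
$$\sqrt{\kappa T(Q,f)}\ge\frac{N^2-N}{N+3.3}\ge N-4.3\ge\sqrt{\Lambda(f)}-5.3.$$
This proves (16), since $5.3/\sqrt\kappa<8$. Theorem 2.1 now gives (17). $\square$

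Combining (13) and (16) shows that, for a concave target,
$$T(Q^\varepsilon,f)\le\frac{(\sqrt{T(Q,f)}+11)^2}{1-\varepsilon}+\frac{34}\varepsilon\qquad\text{for all symmetric }Q\text{ and all }f.$$
This is an approximate counterpart of Peskun's theorem for the choice of candidate. Apart from the factor $1-\varepsilon$ and lower-order terms, one candidate matches every other on all observables at once.

In high dimensions the answer often reduces to the variance of the energy.

THEOREM 3.2. *Consider any sequence of targets with finite $V\to\infty$ and $\Lambda/V\to1$. Then $T^*\sim V/\kappa$. If symmetric candidates satisfy $T(Q)\sim T^*$, then in equilibrium the absolute change of energy they propose tends to $h_*$ in probability, and their acceptance rate tends to*
$$\frac2{1+e^{h_*}}=0.1963\ldots.$$
*The condition $\Lambda/V\to1$ holds if the targets are concave, $V\to\infty$, and $(H-\mathsf EH)/\sqrt V$ converges in law to $N(0,1)$.*

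PROOF. Let $\Delta$ be the absolute proposed change of energy. Since $\min\{\pi(x),\pi(y)\}=[\pi(x)+\pi(y)]/(1+e^\Delta)$, symmetry gives
$$\mathcal E_Q(H)=\mathsf E\Bigl[\frac{\Delta^2}{1+e^\Delta}\Bigr],\qquad\text{acceptance rate}=\mathsf E\Bigl[\frac2{1+e^\Delta}\Bigr].$$
Thus $T(Q)\ge V/\mathcal E_Q(H)\ge V/\kappa$, and Theorem 2.1 gives $T^*\sim V/\kappa$. If $T(Q)\sim T^*$, then $\mathcal E_Q(H)\to\kappa$. This forces $\Delta\to h_*$ in probability, and the limit of the acceptance rate follows.

For the last assertion, let $Y$ be $U$ standardized, with density $g_Y$. By (7), and because $\Lambda\ge V$, it suffices to show that the Poincaré constant of $Y$ is at most $1+o(1)$. As $g_Y$ is log-concave and $Y$ converges in law to $N(0,1)$, $g_Y$ converges uniformly to the normal density [6]. By uniform integrability, $\mathsf E[Y;Y>y]$ converges locally uniformly to the same function.

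Fix $R>0$ and write $\psi=\psi_0+\psi_1$, where $\psi_0'=\psi'\mathbb 1_{[-R,R]}$ and $\psi_1(0)=0$. Cacoullos' inequality [4] gives
$$\operatorname{Var}\psi_0(Y)\le\int\psi_0'(y)^2\,\mathsf E[Y;Y>y]\,dy\le(1+o(1))\|\psi'(Y)\|^2.$$
By log-concavity, the ratio of each tail to the density decreases outwards. So it is at most $(1+o(1))/R$ outside $[-R,R]$. By (10), $\|\psi_1(Y)\|\le(2/R+o(1))\|\psi'(Y)\|$. Since $R$ is arbitrary, the proof is complete. $\square$

The theorem applies, in particular, to the $k$-fold product of any nonuniform log-concave density. The benefit of avoiding small moves was observed for random walks by Yang and Rodríguez [22]. Here it is the change in energy that must have a fixed size.

EXAMPLE 2 (Normal targets). For $\pi=N(0,I_k)$, the variables $H$ and $U$ are, after a shift, gamma with shapes $k/2$ and $k/2+1$. Cacoullos' inequality for $H$ gives $\Lambda=V=k/2$, so
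$$T^*\sim k/(2\kappa)=1.035\ldots\times k.$$
For any symmetric random walk with increment $W$, we have $\sum_i\mathcal E_Q(x_i)=\mathsf E[|W|^2\Phi(-|W|/2)]<2/3$, where $\Phi$ is the normal distribution function. Hence $T(Q)>1.5k$, and no random walk is asymptotically optimal.

EXAMPLE 3 (A target with two levels). Let two points have $\mu$-masses $1$ and $m>1$, and probability $1/2$ each. Direct calculation gives $T^*=m/2$ and $\Lambda=(m-1)/2$. Thus both leading constants in Theorem 2.1 are sharp, and Theorem 3.1 fails for general targets.

**4. Time to convergence: a general lower bound.** The relaxation time does not determine how long it takes to reach $\pi$ from far away. Consider now a sequence of spaces, targets and initial densities $\nu$, indexed by $k$. Let $X\sim\pi$ and $Y\sim\nu$. We assume that there are constants $A,B>0$ and numbers $m=m_k$ such that, in probability,
$$\log\nu(Y)=m+o(k),\quad\log\pi(X)=m+Ak+o(k),\quad\log\pi(Y)=m-Bk+o(k).\tag{20}$$

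For $k$-fold products this is the law of large numbers, provided that the logarithms are integrable. In that case $A$ is the entropy of a factor of $\nu$ minus that of a factor of $\pi$, so $A>0$ means that the start is overdispersed. The constant $B$ is the Kullback–Leibler divergence $\mathrm{KL}(\nu\,\|\,\pi)$ per coordinate. If the chain starts from a prior $\mu$, then $A$ is $\mathrm{KL}(\pi\,\|\,\mu)$ per coordinate.

For positive arguments define
$$\gamma(\delta,\delta')=\frac{1+e^\delta}{1-e^{-\delta'}},\qquad\tau(A,B)=\inf_{r>0}\,r\,\gamma(A/r,B/r).\tag{21}$$

THEOREM 4.1. *Assume* (20). *For any symmetric candidates and any $0\le\theta<\tau(A,B)$,*
$$\|\nu P^{\lfloor\theta k\rfloor}-\pi\|_{\mathrm{TV}}\to1,$$
*where total variation distance is normalized to have maximum 1.*

PROOF. Put $e_0=Bk-m$ and $e_1=-Ak-m$. By (20) there is $w=o(k)$, $w\ge1$, such that the sets
$$C_0=\{|\log\nu-m|<w,\ |H-e_0|<w\},\qquad C_1=\{|H-e_1|<w\}\tag{22}$$
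satisfy $\nu(C_0)\to1$ and $\pi(C_1)\to1$.

The function $\gamma$ is log-convex, so $r\gamma(A/r,B/r)$ is jointly convex and $\tau$ is convex. Moreover $\tau$ is positive, homogeneous of degree one, nondecreasing in $A$ and nonincreasing in $B$. A supporting plane at $(A,B)$ therefore provides $a>0$ and $b\ge0$ with
$$aA-bB=\tau(A,B),\qquad a\delta-b\delta'\le\gamma(\delta,\delta')\quad\text{for all }\delta,\delta'>0.\tag{23}$$

Let $\nu_n$ be the $\mu$-density of $(\nu\mathbb 1_{C_0})P^n$. Put $\lambda=k^{-1/2}$ and $z=(1-1/k)/(1+\lambda)$, and define
$$G=\sum_{n\ge0}z^n\nu_n,\qquad\phi=G/\pi,\qquad W=(G^a\phi^b)^\lambda.$$
Note that $\int G\,d\mu\le k$. We claim that every truncation $W_R=\min\{W,R\}$ satisfies the averaged drift inequality
$$\int G\,(PW_R-W_R)\,d\mu\le\lambda\int GW_R\,d\mu.\tag{24}$$

By symmetry, the left side equals
$$\int_{\phi(y)>\phi(x)}[\phi(y)-\phi(x)]\,[W_R(x)-W_R(y)]\min\{\pi(x),\pi(y)\}\,J(dx,dy).$$
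Consider a pair for which the integrand is positive, and put
$$\delta=\log\frac{G(x)}{G(y)},\qquad\delta'=\log\frac{\phi(y)}{\phi(x)},\qquad s=\log\frac{W_R(x)}{W_R(y)}.$$
These are finite, $\delta'>0$, and $0<s\le\lambda(a\delta-b\delta')$. In particular $\delta>0$. We have $e^s-1\le s(1+e^s)/2$ and $(1+e^\delta)(1+e^s)\le2(1+e^{\delta+s})$. Together with (23), these bound the integrand by
$$G(y)W_R(y)(1-e^{-\delta'})(e^s-1)\le\lambda\,G(y)W_R(y)(1+e^{\delta+s}).$$
The last expression is $\lambda[(GW_R)(x)+(GW_R)(y)]$. Integrating it proves (24).

By the definition of $G$, $\int GW_R\,d\mu=\int\nu_0W_R\,d\mu+z\int G\,PW_R\,d\mu$. Using (24) and letting $R\to\infty$ gives
$$\int GW\,d\mu\le k\int\nu_0W\,d\mu.\tag{25}$$
For large $k$ we have $\lambda(a+b)\le1$, so $\nu_0(G/\nu_0)^{\lambda(a+b)}\le G$ on $C_0$. By (22), the right side of (25) is then at most
$$k^2\exp\{\lambda[am+bBk+O(w)]\}.$$

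Now let $n=\lfloor\theta k\rfloor$ and $D=C_1\cap\{\nu_n\ge\pi/k\}$. We have $z^n\ge ce^{-\lambda\theta k}$ for a constant $c>0$, and $(z^n/k)^{\lambda(a+b)}$ is bounded away from zero. On $D$ we have $G\ge z^n\nu_n\ge z^n\pi/k$. So the left side of (25) is at least a positive constant times
$$\exp\{\lambda[am+aAk-\theta k-O(w)]\}\int_D\nu_n\,d\mu.$$
Comparing the two estimates,
$$\int_D\nu_n\,d\mu=O(k^2)\exp\{\sqrt k\,[\theta-\tau(A,B)+o(1)]\}\to0.$$
The mass common to $\nu P^n$ and $\pi$ is at most $\nu(C_0^c)+\pi(C_1^c)+1/k+\int_D\nu_n\,d\mu$, which tends to zero. $\square$

The exponential weighting resembles Davies' method for heat kernels [7]. Since $Q$ is arbitrary, no geometry is available to supply the weight, and we build it from the chain's own occupation density.

Substituting $h=A/r$ in (21) shows that
$$\tau(A,B)\ge A\min_{h>0}\frac{1+e^h}h=3.591\ldots\times A,\qquad\tau(A,B)\ge\frac{A^2}{\kappa B}.$$
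Under (20), a Metropolis chain therefore needs asymptotically at least 3.59 steps for each nat of entropy it removes. Counting one bit per comparison, as is done for evolutionary algorithms in [21], would suggest only $1/\log2=1.44\ldots$.

**5. Time to convergence: concave targets.** The bound of Theorem 4.1 is exact.

THEOREM 5.1. *Assume* (20), *and let the targets be concave. Then there are symmetric candidates, giving geometrically ergodic chains, such that for every $\theta>\tau(A,B)$,*
$$\|\nu P^{\lfloor\theta k\rfloor}-\pi\|_{\mathrm{TV}}\to0.$$
*These chains have a cutoff at time $k\,\tau(A,B)$, and no symmetric candidates converge sooner to first order.*

PROOF. The distance is nonincreasing in time, so by a diagonal argument it is enough to construct candidates for each fixed $\theta>\tau(A,B)$. Geometric ergodicity can then be arranged by mixing in $Q^{1/2}$ with weight $k^{-2}$, which does not affect the limit.

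Choose $r$ with $r\gamma(A/r,B/r)<\theta$. By continuity, there are positive $h$, $h'$ and $\eta$ such that
$$rh>A,\qquad r\Delta<A+B,\qquad r\gamma(h,h')<\theta,\qquad\text{where }\Delta=h+h'+\eta.$$
We shall lead the chain from $C_0$ to $C_1$, defined in (22), through $n=\lceil rk\rceil$ thin layers. Successive layers will shrink by the factor $e^{-h}$ and fall in energy by about $\Delta$. Throughout, $k$ is large.

*Volumes.* Put $v_0=\mu(C_0)$, $u_0=e_0-w$ and $v=\min\{v_0,M(u_0)\}$. From (22),
$$v_0\le e^{-m+w},\qquad M(e_1+w)\ge\mu(C_1)\ge\tfrac12v_0e^{-Ak-2w}.$$
Let $\sigma=(Ak+2w+\log2)/(u_0-e_1-w)$. Then $\sigma\to A/(A+B)$, which is less than $h/\Delta$. By concavity,
$$M(u)\ge ve^{-\sigma(u_0-u)},\qquad e_1+w\le u\le u_0.\tag{26}$$

Put $u_j=u_0-j\Delta$ for $1\le j\le n$, and note that $u_n-\eta>e_1+w$. We have $M(e_0+w)\ge M(u_j)+v$. Comparing slopes of $\log M$ therefore gives
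$$\frac{M(u_j-\eta)}{M(u_j)}\le\Bigl(\frac{M(u_j)}{M(u_j)+v}\Bigr)^{\eta/(2w+j\Delta)}\le1-\frac\eta{2w+j\Delta}\cdot\frac v{M(u_j)+v}.$$
With (26), this yields a constant $c\in(0,1)$, independent of $j$ and $k$, such that
$$M(u_j)-M(u_j-\eta)\ge\frac{\eta\,ve^{-\sigma j\Delta}}{2(2w+j\Delta)}\ge\frac cw\,ve^{-jh}.$$
Since $M$ is continuous in this range, $\mu$ has no atoms there. We may thus choose disjoint layers
$$S_j\subseteq\{u_j-\eta\le H<u_j\},\qquad\mu(S_j)=\frac cw\,ve^{-jh},\qquad1\le j\le n.$$

*The entrance.* If $v=v_0$, let $S_0=C_0$.

Otherwise $v=M(u_0)<v_0$, so $\mu(\mathsf X)>2v$, and we let $S_0$ be the set of states with rank in $[v,2v)$. In this second case we also allow, with weight $1/2$, the moves of $Q_{\log2}$ that begin and end in $\{H\ge u_0\}$. By concavity the slope of $\log M$ beyond $u_0$ is then at most $\sigma$. The index $\lfloor\log_2(\text{rank}/v)\rfloor$ is consequently $O(w)$ on $C_0$. When positive it falls by one with probability $1/6$. It rises by one with probability at most $2^{-1/\sigma}/3$, which is below $1/6$ uniformly in large $k$. Hence the mean time to reach $S_0$ from $C_0$ is $O(w)$, and upward excursions from $S_0$ have bounded mean length.

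In both cases $S_0\subseteq\{H\ge u_0\}$ and $\mu(S_0)=v$.

*The candidate.* Let $p=1/(1+e^h)$. Points in the sets $S_j$ are always proposed according to normalized $\mu$.

- From $S_0$, propose a point of $S_1$ with probability $pc/w$.
- From $S_j$, $1\le j\le n$, propose a point of $S_{j-1}$ with probability $1-p$.
- From $S_j$, $1\le j<n$, propose a point of $S_{j+1}$ with probability $p$.
- From $S_n$, propose a draw from $\pi(\cdot\mid C_1)$ with probability $p$.
- From $y\in C_1$, propose a point of $S_n$ with probability $p\mu(S_n)\pi(y)/\pi(C_1)$.

The last probability is at most $2e^{Ak+2w-nh}$, which is exponentially small. All probability not assigned here or in the entrance step is given to staying put. The choice of volumes makes this candidate symmetric.

*Convergence.* Start in $C_0$, and regard $C_1$ as layer $n+1$. From each of $S_1,\dots,S_n$, the layer index $j$ increases with probability $p$. It decreases with probability at most $(1-p)e^{-h-h'}=pe^{-h'}$. Its drift is therefore at least $1/\gamma(h,h')$.

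Fix $\theta'$ with $r\gamma(h,h')<\theta'<\theta$. By Azuma's inequality, with probability tending to 1 the chain takes at most $\theta'k$ steps from these layers before it reaches $C_1$.

Also, $e^{-h'j}$ is a supermartingale on these layers. So from $S_1$ the chance of returning to $S_0$ before reaching $C_1$ is at most $e^{-h'}$. The number of sojourns in $\{H\ge u_0\}$ before arrival thus has bounded mean, and each has mean length $O(w)=o(k)$.

Hence $C_1$ is reached by time $\lfloor\theta k\rfloor$ with probability tending to 1. The point of arrival has law $\pi(\cdot\mid C_1)$, independently of the time of arrival. The chance of moving again within $\theta k$ steps tends to zero. Since $\nu(C_0)\to1$ and $\pi(C_1)\to1$, the distance tends to zero. The final assertion follows from Theorem 4.1. $\square$

EXAMPLE 4 (Normal targets from an overdispersed start). Let $\pi=N(0,I_k)$ and $\nu=N(0,\varsigma^2I_k)$ with fixed $\varsigma>1$. Then $A=\log\varsigma$ and $B=(\varsigma^2-1)/2-\log\varsigma$. For $\varsigma=2$, numerical minimization in (21) gives $\tau\approx3.05$. For large $k$, every Metropolis chain is thus still almost singular to $\pi$ after $3k$ steps, while a suitable one is close to $\pi$ after $3.1k$ steps.

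**6. Scope of the optimal rates.** The lower bounds apply to all time-homogeneous Metropolis algorithms with the given reference measure, including random walks, randomly chosen coordinate updates and prior-reversible candidates. They also cover other reversible acceptance rules, since additional rejections can be absorbed into a symmetric candidate. They do not cover candidates that vary with time, or methods that refresh auxiliary variables, such as Hamiltonian Monte Carlo.

The upper bounds count iterations and ignore their cost. Except in cases such as Example 1, the candidates attaining them need information about level sets that is hard to obtain. Their role is to show that, for concave targets, the lower bounds cannot be improved to first order. The candidates of Sections 2 and 5 are different, and we have not shown that a single one is optimal for both purposes.

For general targets with $\Lambda\to\infty$, Theorem 2.1 places $T^*/\Lambda$ asymptotically between $1$ and $1/\kappa$. Examples 2 and 3 show that both ends occur. We do not have a formula for its position in between.
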